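# Can an overfitted model hide above the Bayes error? Optimal evasion-proof auditing of a leaked test set

Claude

*Autonomous unpublished manuscript*

## Abstract

A test error below the Bayes error exposes test set overfitting, but a developer who has seen the test labels can stop short of that limit. We study what can still be certified. We construct an instance-free auditor that, with high probability, never certifies more accuracy than the developer could have reached without the test labels, however those labels were used. Near every regular model, we identify exactly what the data reveal about the developer's ability, and we prove that our auditor attains the optimal error exponent. This holds for any number of classes. Certification to arbitrary precision is possible if and only if some class has positive probability on almost every instance. Otherwise, a weaker developer can use the leaked labels to imitate a better honest model exactly. Soft labels turn out to be dispensable: re-annotating each instance until someone agrees with its published label achieves the optimal rate with at most $K$ labels per instance on average, for $K$ classes. Any fixed number of annotations per instance can leave an undetectable gap.

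## 1 Introduction

Most benchmarks publish their test labels, so a good score may reflect either a good model or a leak. Ishida et al. (2023) proposed to estimate the Bayes error from soft labels and to treat any lower test error as a sign of overfitting. Ishida et al. (2025) applied the idea to language models by randomizing the published answers, which caps the attainable accuracy.

The alarm sounds only when a model passes the cap. Consider a balanced binary task whose soft labels are 0.1 or 0.9, and a developer who knows nothing about it. The developer copies three quarters of the published labels and guesses the rest. The test accuracy is 87.5%, safely below the Bayes accuracy of 90%. Rescoring with soft labels gives 74%. The developer's real ability is 50%.

The relevant ceiling is therefore the Bayes accuracy *given what the developer knows*. The auditor does not observe that knowledge, and the developer may know the audit and work to defeat it. Can we test a score against this unknown ceiling?

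Our starting point is that label uncertainty makes a leak into a randomized experiment. Each instance could have been published with a different label, and its soft label gives the probabilities. An auditor can thus estimate how the developer would have scored had the published label been a fixed *decoy* class. A decoy carries no information, so that score is honestly attainable. The main difficulty is the converse: the auditor sees the whole joint distribution of soft labels, published labels and predictions, and might learn more from it. We prove that, near a regular model, it cannot.

Our contributions are as follows.

- We show that the best decoy accuracy is exactly what the data reveal (Theorem 3.1).
- We give one auditor that is sound against all developers and has the optimal error exponent (Theorem 3.2). We evaluate the exponent and determine when overfitting is perfectly undetectable (Theorem 3.3).
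- We extend soundness to arbitrary programs that read the instances themselves (Theorem 3.4).
- We attain the optimal rate with sequentially collected hard labels, and show that a fixed number of annotators does not suffice (Theorems 4.1 and 4.2).

Earlier tests based on randomization bound the probability of accusing an honest model. To our knowledge, ours is the first that also has an optimal guarantee against every evasion strategy. App. B discusses related work and the tools we borrow.

## 2 Background

**Bayes error and soft labels.** There are $K\ge2$ classes. The soft label $c$ of an instance is its class posterior, a point of the probability simplex $\Delta$. Write $\nu$ for the law of $c$, $c_{\min}=\min_h c(h)$, and $e_h$ for the $h$th unit vector. A prediction $h$ agrees with a fresh label with probability $c(h)$. The Bayes error is $\beta=1-\mathbb E\max_h c(h)$.

**A developer who has seen the test labels.** Let $W$ be everything the developer can extract from an instance, such as the features of all their networks. The triples $(c_i,W_i,y_i)$, $i\le n$, are i.i.d., and the published label satisfies $\Pr(y_i=y\mid c_i,W_i)=c_i(y)$. The joint law of $(c,W)$ is arbitrary. The developer's *ability* is
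$$A=\mathbb E\max_h\mathbb E[c(h)\mid W]\le 1-\beta ,$$
the best accuracy on fresh data of any classifier based on $W$.

The predictions $h_1,\dots,h_n$ may be any randomized function of all the pairs $(W_i,y_i)$. This includes training on the test set, selecting models with it, and coordinating mistakes across instances to fool an audit.

A model is *honest* if $h_i$ is a fixed function of $W_i$. We describe it by the law $P$ of $(c,h)$, and write $a=\mathbb E_P\,c(h)$ for its accuracy.

**Auditors.** An auditor sees $(c_i,y_i,h_i)_{i\le n}$ and outputs a certificate $\hat A$. It sees neither the instances nor the $W_i$.

**Definition 2.1.** An auditor is *$\alpha$-sound* if $\Pr(\hat A>A)\le\alpha$ for every law of $(c,W)$ and every strategy of the developer.

Suppose we flag any reported accuracy above $\hat A+t$. A report above $A+t$ then goes unflagged with probability at most $\alpha$. The question is how close $\hat A$ can come to $a$ for honest models. Our impossibility results use the following condition; soundness does not need it.

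**Definition 2.2.** $P$ is *regular* if:

1. $P(h\mid c)\ge p_0$ for some $p_0>0$ and all $h,c$.
2. Each row of the confusion matrix $M(j,j')=\mathbb E_P[\mathbb 1\{h=j\}c(j')]$ has a strict maximum on the diagonal.
3. The uniform vector is in the interior, relative to $\Delta$, of the convex hull of the support of $\nu$.

Thus the model can make every kind of mistake, and given its prediction, the predicted class is the most likely one. Condition 3 holds, for example, if the classes are balanced and the soft labels span $\mathbb R^K$.

## 3 Auditing with soft labels

**What the data reveal.** First consider a developer who predicts $h_i=f(W_i,y_i)$. For a fixed class $y$, let $Q_y$ be the law of $(c,f(W,y))$. It describes the developer's response to the decoy $y$.

We call any tuple $Q=(Q_1,\dots,Q_K)$ of laws on $\Delta\times[K]$ with a common first marginal a *response family*. Define
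$$\operatorname{acc}(Q_y)=\int c(h)\,dQ_y,\qquad \bar Q(dc,y,h)=c(y)\,Q_y(dc,h).$$
The auditor observes samples from $\bar Q$. An honest model has $Q_y=P$ for all $y$, and we write $\bar P$ for its observed law.

**Theorem 3.1.** Every developer of this form satisfies
$$A\ge\max_y\operatorname{acc}(Q_y).\tag{1}$$
If $P$ is regular, there is $\rho>0$ with the following property. Every response family with $\max_y\mathrm{TV}(Q_y,P)\le\rho$ is produced by a developer for whom (1) is an equality.

The proof is in App. C.1. Equality is not automatic, because a developer can compute the responses to all $K$ decoys and combine them. We construct knowledge $W$ for which no combination beats the best single decoy.

**The auditor.** Take $\lambda\in[0,\infty)^K$ with sum $\Lambda$, a measurable map $\pi:\Delta\to\Delta$, and $\eta\in(0,1)$. For a claimed accuracy $\tau$ with $\Lambda\tau\le1$, put
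$$\phi_\tau(c,y,h)=\frac{\lambda_y\,(c(h)-c_{\min})+\pi_y(c)\,(1-\Lambda\tau+\Lambda c_{\min})}{c(y)}.\tag{2}$$
Put $\phi_\tau=0$ if $\Lambda\tau>1$. This is a bet against the hypothesis $A\le\tau$. It rewards good predictions made in the presence of an unlikely published label.

Enumerate the triples $(\lambda,\pi,\eta)$ in which $\lambda,\eta$ are rational and $\pi$ belongs to a countable uniformly dense set of continuous maps. With $j$ indexing these triples, define
$$E_\tau=\sum_{j\ge1}2^{-j}\prod_{i=1}^n\Big(\eta_j+(1-\eta_j)\phi^{(j)}_\tau(c_i,y_i,h_i)\Big),\qquad
\hat A_{\rm Soft}=\sup\{\tau\in[0,1]:E_\tau\ge1/\alpha\}.$$
Throughout, $\sup\emptyset=0$. The performance of this auditor is governed by
$$I_P(\tau)=\inf\big\{\mathrm{KL}(\bar P\,\|\,\bar Q):\ \operatorname{acc}(Q_y)\le\tau\text{ for all }y\big\}.\tag{3}$$

**Theorem 3.2.** The auditor $\hat A_{\rm Soft}$ is $\alpha$-sound for all $n$ and $\alpha$. Now let $\alpha=e^{-nr}$ with $r>0$ fixed, and let $n\to\infty$.

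1. For every honest $P$ and $\tau\in(0,a)$, if $r<I_P(\tau)$, then $\Pr_P(\hat A_{\rm Soft}>\tau)\to1$.
2. For every regular $P$ there is $t_0\in(0,a)$ such that, if $\tau\in(a-t_0,a)$ and $r>I_P(\tau)$, then every sequence of $\alpha$-sound auditors has $\Pr_P(\hat A>\tau)\to0$.

The proof is in App. C.2. In this range, certifying accuracy $\tau$ takes $(1+o(1))\log(1/\alpha)/I_P(\tau)$ test instances when $I_P(\tau)>0$. One auditor achieves this without knowing $P$ or $\nu$.

**The value of a leaked test set.** Let $\mu(c)$ and $s^2(c)$ be the conditional mean and variance of $c(h)$ given $c$ under $P$. With $1/0=\infty$ and $1/\infty=0$, set
$$v_y=\mathbb E\,\frac{s^2(c)}{c(y)},\qquad V=\operatorname{Var}\mu(c)+\Big(\sum_y\frac1{v_y}\Big)^{-1}.\tag{4}$$

**Theorem 3.3.** Let $P$ be regular.

1. As $t\downarrow0$, we have $I_P(a-t)/t^2\to1/(2V)$.
2. If some class $y$ has $c(y)>0$ almost surely, then $I_P(\tau)>0$ for all $\tau\in(0,a)$.
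3. Otherwise, for every sufficiently small $t>0$, there is a developer of ability $a-t$ whose data have exactly the law $\bar P^{\,n}$, for every $n$.

The proof is in App. C.3. A private test set scored with soft labels has variance $\operatorname{Var}\mu+\mathbb E s^2$ per instance. The effect of a complete leak is to replace $\mathbb Es^2$ by the harmonic expression in (4). Parts 2 and 3 show that a large Bayes error does not by itself make a benchmark auditable. What matters is whether some class is never ruled out.

**Arbitrary programs.** One may object that a real developer sees the whole instance $x$ and is limited only by what they can compute. Soundness carries over to that setting.

**Theorem 3.4.** Let the instances be i.i.d., with soft labels $c(x)$ in a finite set $\mathcal C$. Let $F$ be any randomized program that maps $(x_i,y_i)_{i\le n}$ to predictions. Suppose an $\alpha$-sound auditor gives $F$ a certificate above $\tau$ with probability at least $\alpha+\epsilon$.

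Then there is a classifier with population accuracy at least $\tau-\epsilon/n$ that accesses its input $x$ only through at most $2Kn^2\epsilon^{-2}\log|\mathcal C|$ runs of $F$. Each run uses a stored test set with one entry replaced by $x$ and a decoy label. The remaining work consists of $\mathrm{poly}(n,K,|\mathcal C|,1/\epsilon)$ real operations and calls to the auditor.

The proof is in App. C.4. It shows that suitable stored test sets exist; it does not construct them from the audited sample.

## 4 Auditing with hard labels

We now suppose that the auditor does not know $c_i$. After the predictions are submitted, it may request fresh independent labels drawn from $c_i$.

**Annotating until agreement.** Fix a decoy class $y$. For each instance with $y_i=y$, request labels until one equals $y$. Let $Z_i$ be the number of requested labels, including the last, that equal $h_i$. For all other instances put $Z_i=0$. With $J=\lceil\log_2(2n)\rceil$, define
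$$\hat A_y=\sup\Big\{\tau\in[0,1]:\ \frac1J\sum_{j=1}^J\prod_{i=1}^n\big(1+2^{-j}(Z_i-\tau)\big)\ge\frac1\alpha\Big\}.$$
Its rate depends only on the distribution of the soft labels, through
$$\omega_y(r)=\sup\big\{\mathbb E\,d(c):\ 0\le d\le1,\ \mathbb E[c(y)d(c)^2]\le r\big\}.$$

**Theorem 4.1.** Let $n\ge1$ and $\alpha\le1/16$.

1. The auditor $\hat A_y$ is $\alpha$-sound and requests at most $n$ labels in expectation. For every honest model, with probability at least $1-\alpha$,
$$\hat A_y\ge a-14\,\omega_y\big(\log(J/\alpha)/n\big).$$
2. For every regular $P$ there is $\kappa_P>0$, independent of $n$ and $\alpha$, such that every $\alpha$-sound auditor satisfies
$$\hat A\le a-\kappa_P\min_y\omega_y\big(\log(1/\alpha)/n\big)$$
with probability at least $1/2$. This holds even for auditors that know the soft labels.

The proof is in App. C.5. To avoid choosing a decoy, run all $K$ auditors at level $\alpha/K$ and take the largest certificate. This costs at most $K$ labels per instance on average. Rescaling $d$ shows that $\omega_y(2r)\le\sqrt2\,\omega_y(r)$. Hence, when also $\alpha\le1/(KJ)$, the two bounds match up to a constant depending on $P$.

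**A fixed number of annotators.** Soft labels are usually built from a preset number of annotations per instance. For auditing, that design has a permanent blind spot.

**Theorem 4.2.** Let $P$ be regular and let $\nu$ have a density on $\Delta$. For every $m\ge1$ there is a developer of ability $a-t_m<a$ for whom the published labels, the predictions and $m$ fresh labels per instance have exactly the same joint law as under $P$, for every $n$. If $K=2$ and the density is bounded away from zero, then $t_m\ge\kappa'_P/m^2$ for some $\kappa'_P>0$.

The proof is in App. C.6.

## 5 Illustration

**Uniform label noise.** Take a balanced binary task with each label flipped with probability $\beta\in(0,1/2)$, so the Bayes error is $\beta$. Suppose the model recovers the unflipped label with the same probability $p\in(1/2,1)$ in both classes. Then $\mu$ and $s^2$ are constant, and
$$V=\frac{s^2}{4\beta(1-\beta)}.$$
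For small tolerances, a fully leaked test set of size $n$ is worth $4\beta(1-\beta)n$ private instances with soft labels. A Bayes error of 5% preserves 19% of the test set.

**Nearly unambiguous instances.** Suppose $\Pr(c(y)\le u)\asymp u^\gamma$ for each class as $u\downarrow0$. The function $d=\min\{1,1/(mc(y))\}$ maximizes $\mathbb Ed-\frac m2\mathbb E[c(y)d^2]$. Substituting it gives
$$\omega_y(r)\asymp\begin{cases}r^{\gamma/(1+\gamma)},&0<\gamma<1,\\ \sqrt{r\log(1/r)},&\gamma=1,\\ \sqrt r,&\gamma>1.\end{cases}$$

**Several valid answers.** Let $K\ge4$ be even and $c=(e_j+e_{j+1})/2$, with $j$ uniform modulo $K$. Accuracy is capped at $1/2$. A developer who knows only the parity of $j$ has ability $1/K$. Yet the parity and the published label determine $j$, so this developer reproduces a Bayes classifier exactly.

Theorem 3.3 shows that exact imitation is a general phenomenon for regular models whenever no class is always possible. It also suggests a repair: with a small probability, publish a label drawn independently of the answer.

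## 6 Conclusions

We determined how much accuracy can be certified on a test set whose labels have all leaked, and when overfitting can be hidden perfectly. Sequential re-annotation attains the optimal rate without soft labels.

The results have three limits. The certificate concerns what the developer could achieve honestly, which need not be the accuracy of the submitted network. The converse results are local around regular models, and the developers they construct have specially structured knowledge. Finally, the soft labels or fresh annotations must follow the distribution that produced the published labels; Ishida et al. (2023) observed a mismatch of this kind between CIFAR-10 and CIFAR-10H. Handling such mismatch, and repeated audits with the same secret annotations, remains open.

## A Summary of the results

The table concerns regular models.

| Auditor's data | Condition | Result |
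|---|---|---|
| Soft labels | $V<\infty$ | A small tolerance $t$ takes about $2V\log(1/\alpha)/t^2$ instances |
| Soft labels | Every class is sometimes impossible | Exact imitation by a weaker developer |
| Labels until agreement | $\alpha\le\min\{1/16,1/(KJ)\}$ | Optimal rate $\min_y\omega_y(\log(1/\alpha)/n)$ |
| At most $m$ labels per instance | $\nu$ has a density | Exact imitation by a weaker developer |

## B Related work

**Bayes error estimation** from soft labels was extended to many classes by Jeong et al. (2023) and to corrupted soft labels by Ushio et al. (2026). These works estimate $\beta$. Our target $A$ equals $1-\beta$ only when the developer already knows a Bayes classifier.

**Contamination tests** with provable false-positive rates use random answers (Ishida et al., 2025), random orderings (Oren et al., 2024) or backdoors (Cheng et al., 2025). Dekoninck et al. (2024) evaded several detectors experimentally. Shihab et al. (2026) derived power limits in a statistical model of partial contamination. Wei et al. (2026) correct scores by intervening in the training data. Steinke et al. (2023) use independent randomization across examples to audit privacy from one run.

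**Adaptive test set reuse** is studied with hidden labels and a limited number of score queries (Blum and Hardt, 2015; Feldman et al., 2019; Acharya and Suresh, 2020). Here all labels are public.

**Borrowed tools.**

- Once Theorem 3.1 reduces auditing to a randomized experiment, inverse-propensity scores and their variances are classical (Robins et al., 1994; Hahn, 1998). So are slow rates under weak overlap (Khan and Tamer, 2010) and moduli such as $\omega_y$ (Donoho and Liu, 1991).
- Our betting certificates follow Karampatziakis et al. (2021) and Grünwald et al. (2024).
- Response types come from Balke and Pearl (1997). Lemma C.1 is an algebraic form of the Minkowski indecomposability of a simplex (see Shephard, 1963).
- Estimating an inverse probability by a waiting time is the geometric resampling of Neu and Bartók (2013).
- App. C.4 applies the simulation method of Trevisan et al. (2009) and Vadhan and Zheng (2013).

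## C Proofs

### C.1 Proof of Theorem 3.1

For fixed $y$, the map $f(\cdot,y)$ is a classifier based on $W$. This proves (1). For the converse, write $D(h)$ for row $h$ of a matrix $D$.

**Lemma C.1.** Let $D$ be a $K\times K$ matrix with $\sum_hD(h)=0$ and $\operatorname{tr}D\le0$. Then
$$D=\sum_{h\ne h'}(e_{h'}-e_h)\,z_{hh'}^\top,$$
where coordinate $h$ of $z_{hh'}$ is a largest coordinate and $\|z_{hh'}\|\le C_K\|D\|$.

*Proof.* Let $L$ be the span of the matrices $(e_{h'}-e_h)u^\top$ with $u(h)=u(h')$. If $X\perp L$, then
$$X(h')-X(h)=\lambda_{hh'}(e_{h'}-e_h)$$
for scalars $\lambda_{hh'}=\lambda_{h'h}$. Summing around any triangle of indices shows that its three scalars agree. Hence all scalars agree; for $K=2$ there is only one. Thus $X(h)=\lambda e_h+b$ for a fixed vector $b$. It follows that $L$ contains every matrix whose trace is zero and whose rows add to zero.

Write $D=D_0+|\operatorname{tr}D|(e_2-e_1)e_1^\top$. Then $D_0\in L$, so
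$$D_0=\sum_{h<h'}(e_{h'}-e_h)u_{hh'}^\top,\qquad u_{hh'}(h)=u_{hh'}(h'),$$
where the $u_{hh'}$ can be chosen linearly in $D_0$. For $h<h'$, set
$$z_{h'h}=2\|u_{hh'}\|_\infty(e_h+e_{h'}),\qquad z_{hh'}=u_{hh'}+z_{h'h}.$$
Both vectors are maximal at $h$ and at $h'$. Finally, add $|\operatorname{tr}D|e_1$ to $z_{12}$. ∎

Relabel the decoys so that $\operatorname{acc}(Q_1)$ is largest. We let $W$ be a *type* $w:[K]\to[K]$ and put $f(w,y)=w(y)$. It suffices to find nonnegative measures $\xi_w$ on $\Delta$ such that:

- **(a)** $\sum_{w:w(y)=h}\xi_w=Q_y(\cdot,h)$ for all $y,h$.
- **(b)** For each $w$, the vector $\int c\,d\xi_w$ is maximal at coordinate $w(1)$.

Indeed, by (a) these measures define a law of $(c,W)$ with response family $Q$. By (b),
$$A=\sum_w\int c(w(1))\,d\xi_w=\operatorname{acc}(Q_1).$$
Below, implied constants depend only on $P$.

*Step 1: a coupling that satisfies (a).* Give the constant type $h$ the measure $\xi_h^0=\bigwedge_yQ_y(\cdot,h)$. The remainders of the $Q_y$ have a common first marginal. Couple them independently given $c$. For each $(c,h)$ some remainder vanishes, so this produces only nonconstant types. Their total mass is at most $K\rho$.

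Call the resulting measures $\xi_w^0$. Put $z_w^0=\int c\,d\xi^0_w$, and let $M_y$ have rows $M_y(h)=\int c\,Q_y(dc,h)$. Then
$$\sum_we_{w(y)}(z_w^0)^\top=M_y,\qquad M_y=M+O(\rho),\qquad \operatorname{tr}M_y=\operatorname{acc}(Q_y).\tag{5}$$

*Step 2: moment vectors that satisfy (b).* For each $y\ne1$, apply Lemma C.1 to $M_y-M_1$. Assign the resulting $z_{hh'}$ to the type that answers $h'$ to $y$ and $h$ to every other label. Distinct triples $(y,h,h')$ give distinct types. Assign zero to all other nonconstant types. To the constant type $h$, assign
$$z_h=M_1(h)-\sum_{w\text{ nonconstant},\ w(1)=h}z_w.$$
By construction,
$$\sum_we_{w(y)}z_w^\top=M_y\quad\text{for all }y,\qquad z_w-z_w^0=O(\rho).\tag{6}$$
Every $z_w$ is maximal at $w(1)$. For nonconstant types this follows from the lemma. For constant types it follows from $z_h=M(h)+O(\rho)$ and condition 2, when $\rho$ is small.

*Step 3: a linear lift from vectors to measures.* Let $\sigma=p_0\nu$, and let $\mathbf 1$ be the all-ones vector. There is a bounded $g\ge0$ such that $\int g\,c\,d\sigma=\mathbf 1$ and $G_0=\int g\,cc^\top d\sigma$ is invertible.

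To see this, use condition 3 to choose finitely many support points whose hull has the uniform vector in its interior. The conditional means on small disjoint neighborhoods of these points have the same property. Take $g$ to be a suitable positive constant on each neighborhood and zero elsewhere. The means span $\mathbb R^K$, so $G_0$ is invertible. Also $G_0\mathbf 1=\mathbf 1$, since $c^\top\mathbf 1=1$.

Put $\sigma'=\sigma\wedge\bigwedge_h\xi_h^0$. Condition 1 gives $\sigma\le P(\cdot,h)$, so $\sigma-\sigma'$ has mass at most $K\rho$. Thus $G=\int g\,cc^\top d\sigma'=G_0+O(\rho)$. For small $\rho$, the inverse $G^{-1}$ is bounded and $G^{-1}\mathbf 1\ge\frac12\mathbf 1$ coordinatewise.

Define the signed measure
$$T(z)=g(c)\,(c^\top G^{-1}z)\,\sigma'(dc).$$
It is linear in $z$ and satisfies $\int c\,dT(z)=z$. It is nonnegative whenever $G^{-1}z\ge0$.

*Step 4: restoring positivity.* For a constant $B$, set
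$$\delta_w=z_w-z_w^0+B\rho\big(1-K^{K-1}\mathbb 1\{w\text{ constant}\}\big)\mathbf 1,\qquad \xi_w=\xi_w^0+T(\delta_w).$$
Exactly $K^{K-1}$ types satisfy $w(y)=h$, and exactly one of them is constant. Together with (5) and (6), this gives $\sum_{w:w(y)=h}\delta_w=0$. Hence (a) holds by linearity.

The moment vector of $\xi_w$ differs from $z_w$ by a multiple of $\mathbf 1$, so (b) holds.

Choose $B$ large enough that $G^{-1}\delta_w\ge0$ for all nonconstant $w$. Those measures are then nonnegative. For constant $w$, we have $\xi_w^0\ge\sigma'$ and $|T(\delta_w)|\le O(\rho)\sigma'$. These measures are also nonnegative once $\rho$ is small. ∎

### C.2 Proof of Theorem 3.2

**Lemma C.2.** Suppose $\phi\ge0$ and $\mathbb E\,\phi(c,y,f(W,y))\le1$ for every $f$. Then $\mathbb E\prod_i\phi(c_i,y_i,h_i)\le1$ for every strategy of the developer.

*Proof.* Condition on all $(W_i,y_i)$ and on the developer's random seed. The predictions are then fixed and the $c_i$ are independent. The conditional expectation of the product is at most
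$$\prod_i\max_h\mathbb E[\phi(c_i,y_i,h)\mid W_i,y_i].$$
These factors are independent. Each has mean at most one, by taking $f$ to be the maximizer. ∎

**Soundness.** Suppose $\Lambda\tau\le1$, so the numerator in (2) is nonnegative. Summing it over $y$ gives, for every response family,
$$\mathbb E_{\bar Q}\,\phi_\tau\le1+\sum_y\lambda_y(\operatorname{acc}(Q_y)-\tau).$$
By (1) and Lemma C.2, $\mathbb E E_A\le1$. Since $E_\tau$ is nonincreasing in $\tau$, the event $\hat A_{\rm Soft}>A$ implies $E_A\ge1/\alpha$. Markov's inequality proves soundness.

**Part 1.** Let $Q^0$ be the family with $c=e_1$ and $h=2$ always. All its accuracies are zero. Mixing it with $P$ shows that
$$I_P(\tau)\le\log(a/\tau)\qquad(0<\tau\le a).\tag{7}$$
The function $I_P$ is convex and vanishes for $\tau\ge a$. It is therefore continuous on $(0,\infty)$.

We use the reverse information projection theorem (Li, 1999; see also Lardy et al., 2024):

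> If $\mathcal Q$ is a convex set of probability densities and $D=\inf_{q\in\mathcal Q}\mathrm{KL}(p\|q)<\infty$, then there is $\phi^*\ge0$ with $\mathbb E_q\phi^*\le1$ for all $q\in\mathcal Q$ and $\mathbb E_p\log\phi^*=D$.

Let $\mathcal R$ be the convex set of response families whose first marginal is absolutely continuous with respect to $\nu+\delta_{e_1}$. Apply the theorem to $\bar P$ and the observed laws of those families in $\mathcal R$ that are feasible in (3). The mixture used for (7) shows that $D<\infty$. We obtain $\phi^*$ with $\mathbb E_{\bar P}\log\phi^*\ge I_P(\tau)$.

The family $Q^0$ is strictly feasible. Mixing with it shows that $\mathbb E_{\bar Q}\phi^*$ is finite throughout $\mathcal R$. Lagrange duality for the $K$ constraints then gives $\lambda\ge0$ such that
$$\mathbb E_{\bar Q}\phi^*\le1+\sum_y\lambda_y(\operatorname{acc}(Q_y)-\tau)\qquad(Q\in\mathcal R).$$
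Define
$$b_y(c)=\max_h\big[c(y)\phi^*(c,y,h)-\lambda_yc(h)\big]\ge-\lambda_yc_{\min}.$$
Choose the maximizing predictions and vary the first marginal. This gives $\sum_yb_y(c)\le1-\Lambda\tau$ for $(\nu+\delta_{e_1})$-almost every $c$. Taking $c=e_1$ shows that $\Lambda\tau\le1$.

The numbers $b_y+\lambda_yc_{\min}$ are nonnegative and sum to at most $1-\Lambda\tau+\Lambda c_{\min}$. Let $\pi_y(c)$ be proportional to them, and uniform if all vanish. With this choice, (2) satisfies $\phi_\tau\ge\phi^*$ almost surely under $\bar P$.

Approximate $\lambda$ from below by rational vectors, and approximate $\pi$ almost everywhere by maps from our countable set. For fixed $\eta$, the logarithms of the factors in $E_\tau$ are at least $\log\eta$. Fatou's lemma, followed by $\eta\downarrow0$, gives
$$\sup_j\mathbb E_{\bar P}\log\big(\eta_j+(1-\eta_j)\phi^{(j)}_\tau\big)\ge I_P(\tau).$$

Now let $r<I_P(\tau)$. By continuity, $r<I_P(\tau')$ for some $\tau'>\tau$. Some factor in $E_{\tau'}$ has expected logarithm above $r$. The law of large numbers gives $E_{\tau'}\ge e^{nr}$ with probability tending to one.

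**Part 2.** Let $N_y=\{c:c(y)=0\}$. We first record a continuity fact:
$$\mathrm{KL}(\bar P\|\bar Q)\to0\ \Longrightarrow\ Q_y|_{N_y^c}\to P|_{N_y^c}\text{ in total variation}.\tag{8}$$
Indeed, Pinsker's inequality gives convergence of the observed laws and of their first marginals. Dividing by $c(y)$ gives convergence on $\{c(y)\ge\gamma\}$. The limiting mass of $\{0<c(y)<\gamma\}$ vanishes as $\gamma\downarrow0$.

Let $\tau=a-t$. Take a family feasible in (3) with divergence at most $I_P(\tau)+\epsilon$, where $0<\epsilon\le t$. By (7), this divergence tends to zero as $t\downarrow0$. All the following $o(1)$ terms are uniform over such families.

If $\nu(N_y)=0$, then (8) gives $\mathrm{TV}(Q_y,P)=o(1)$. Otherwise, put
$$a_y=\mathbb E_P[c(h);N_y]\ge p_0\nu(N_y)>0.$$
Redefine the response $Q_y$ on $N_y$: predict $y$ with probability $\theta$, and otherwise use $P(\cdot\mid c)$. This leaves $\bar Q$ unchanged and gives $\operatorname{acc}(Q_y)=a-\theta a_y+o(1)$. Some $\theta=o(1)$ makes this at most $\tau$, and then $\mathrm{TV}(Q_y,P)=o(1)$ again.

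For $t$ below some $t_0$, Theorem 3.1 therefore gives a developer with ability at most $\tau$ and observed law $\bar Q$. Soundness implies $\bar Q^n(\hat A>\tau)\le e^{-nr}$.

Choose $\epsilon$ and $r'$ with $I_P(\tau)+\epsilon<r'<r$. Then
$$\bar P^n(\hat A>\tau)\le e^{n(r'-r)}+\bar P^n\Big(\log\frac{d\bar P^n}{d\bar Q^n}>nr'\Big).$$
The first term tends to zero, and so does the second by the law of large numbers. ∎

### C.3 Proof of Theorem 3.3

**Part 1, upper bound.** For $\gamma>0$, let
$$v_y^\gamma=\mathbb E\frac{s^2(c)}{c(y)\vee\gamma},\qquad H_\gamma=\Big(\sum_y1/v_y^\gamma\Big)^{-1},\qquad V_\gamma=\operatorname{Var}\mu+H_\gamma.$$
Regularity makes each $v_y^\gamma$ positive. For small $\theta>0$, define a response family by
$$\frac{dQ_y}{dP}=\big(1-\theta(\mu(c)-a)\big)\Big(1-\theta\,\frac{H_\gamma}{v_y^\gamma}\,\frac{c(h)-\mu(c)}{c(y)\vee\gamma}\Big).$$
The second factor has conditional mean one, so the first marginals agree. The perturbations are bounded, and Taylor expansion gives
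$$\operatorname{acc}(Q_y)=a-\theta V_\gamma+O(\theta^2),\qquad \mathrm{KL}(\bar P\|\bar Q)\le\tfrac12\theta^2V_\gamma+O(\theta^3).$$
Hence $\limsup_{t\downarrow0}I_P(a-t)/t^2\le1/(2V_\gamma)$. By monotone convergence, $V_\gamma\uparrow V$ as $\gamma\downarrow0$.

**Part 1, lower bound.** We may assume $V<\infty$. Choose weights $u_y\propto1/v_y$ that sum to one. Condition 1 bounds $s^2(c)$ away from zero on $\{c(y)\le1/(2K)\}$. Therefore $\mathbb E[1/c(y)]<\infty$ whenever $u_y>0$.

Put $\mu_y(c)=\mu(c)\mathbb 1\{c(y)\ge\gamma\}$ and
$$S_\gamma(c,y,h)=\sum_ju_j\mu_j(c)+\frac{u_y}{c(y)}\big(c(h)-\mu_y(c)\big).$$
Then $S_\gamma\ge-1/\gamma$ and $\mathbb E_{\bar P}S_\gamma=a$. For every response family, $\mathbb E_{\bar Q}S_\gamma\le\sum_yu_y\operatorname{acc}(Q_y)$.

The integrability of $1/c(y)$ gives $S_\gamma\to S_0$ in $L^2(\bar P)$. Consequently,
$$U_\gamma:=\operatorname{Var}_{\bar P}S_\gamma\ \to\ \operatorname{Var}\mu+\sum_yu_y^2v_y=V.$$

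For small $t$, the function $\phi=1+(t/U_\gamma)(S_\gamma-a+t)$ is at least $1/2$. Its mean is at most one under every family feasible for $\tau=a-t$. The variational inequality for relative entropy gives
$$I_P(a-t)\ge\mathbb E_{\bar P}\log\phi=\frac{t^2}{2U_\gamma}+o(t^2).$$
The expansion follows from dominated convergence, since $|\log(1+x)-x|\le x^2$ for $x\ge-1/2$. Now let $\gamma\downarrow0$.

**Part 2.** Suppose $I_P(\tau)=0$. Applying (8) to a minimizing sequence and to the given class $y$ yields $\liminf\operatorname{acc}(Q_y)\ge a$. Feasibility then forces $\tau\ge a$.

**Part 3.** Every $a_y$ defined in App. C.2 is now positive. Let $Q_y=P$ outside $N_y$. On $N_y$, replace the prediction by $y$ with probability $t/a_y$. Then
$$\bar Q=\bar P,\qquad \operatorname{acc}(Q_y)=a-t,\qquad \mathrm{TV}(Q_y,P)\le t/a_y.$$
Apply Theorem 3.1. ∎

### C.4 Proof of Theorem 3.4

Put $\delta=\epsilon/n$. We successively choose functions $g_j(x,c)\in[0,1]$ and define distributions on $\mathcal C$ by
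$$p_j(c\mid x)\propto\exp\Big(\delta\sum_{l<j}g_l(x,c)\Big).$$
In *world $j$*, the instance has its true law, $c\sim p_j(\cdot\mid x)$, $y\sim c$, and $W=x$. The ability $A_j$ in that world is attained by
$$f_j(x)\in\arg\max_h\sum_cp_j(c\mid x)c(h).$$
Stop if $f_j$ has true accuracy at least $\tau-\delta$. Otherwise, we find $g_j$ whose true mean exceeds its mean in world $j$ by at least $\delta$.

If $A_j>\tau$, take $g_j(x,c)=1-c(f_j(x))$.

If $A_j\le\tau$, soundness says that $F$ obtains a certificate above $\tau$ with probability at most $\alpha$ in world $j$. Replace the $n$ simulated triples $(x_i,c_i,y_i)$ by true ones, one at a time. Some replacement raises this probability by at least $\delta$. By averaging, we can fix the other triples and all random seeds while retaining that increase. Take
$$g_j(x,c)=\sum_yc(y)\,\mathbb 1\{\hat A>\tau\text{ when the remaining triple is }(x,c,y)\}.$$

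The potential $\Phi_j=-\mathbb E\log p_j(c(x)\mid x)$ is nonnegative and starts at $\log|\mathcal C|$. Hoeffding's lemma gives
$$\Phi_{j+1}-\Phi_j=-\delta\,\mathbb Eg_j(x,c(x))+\mathbb E\log\sum_cp_j(c\mid x)e^{\delta g_j(x,c)}\le-\tfrac78\delta^2.$$
There are thus at most $2\delta^{-2}\log|\mathcal C|$ updates.

To evaluate the final classifier at $x$, compute the tables $g_l(x,\cdot)$ in order. Each needs at most $K$ runs of $F$, because $F$ does not receive $c$. ∎

### C.5 Proof of Theorem 4.1

**Cost and soundness.** An instance with $c(y)>0$ is selected with probability $c(y)$ and then needs $1/c(y)$ labels on average. The expected cost per instance is therefore at most one.

Wald's identity gives $\mathbb E[Z_i\mid c_i,h_i,y_i=y]=c_i(h_i)/c_i(y)$. For a strategy $h_i=f(W_i,y_i)$, it follows that $\mathbb EZ_i\le\operatorname{acc}(Q_y)\le A$.

Integrate out the fresh labels, which are conditionally independent across instances, and apply Lemma C.2. Each product defining $\hat A_y$ has mean at most one at $\tau=A$. Monotonicity in $\tau$ and Markov's inequality give soundness.

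**Honest models.** Put $\ell=\log(J/\alpha)$, $r=\ell/n$, $\omega=\omega_y(r)$ and $\tau=a-14\omega$. Constant functions $d$ show that $\omega\ge\min\{1,\sqrt r\}$. The claim is trivial unless $r\le1$ and $\tau\ge0$, so assume both.

Let $m=\omega/r$. Then $1\le m\le n$ and $m\omega\ge1$. For $d=\min\{1,1/(mc(y))\}$, we have $\mathbb E[c(y)d^2]\le\mathbb Ed/m$. If $\mathbb Ed>\omega$, then $d\sqrt{\omega/\mathbb Ed}$ would be feasible in the definition of $\omega$ and have mean above $\omega$. Hence
$$\mathbb Ed\le\omega,\qquad\mathbb E[c(y)d^2]\le r.$$

Let $Z_i'\le Z_i$ count matches among only the first $\lceil m\rceil$ requested labels. Wald's identity and the second moment of a geometric variable give
$$a-\mathbb EZ_i'\le\mathbb E(1-c(y))^{\lceil m\rceil}\le\mathbb Ed\le\omega,$$
$$\mathbb EZ_i'^2\le\mathbb E\big[c(y)\min\{4m^2,2/c(y)^2\}\big]\le4m^2r=4m\omega.$$

Choose $\lambda=2^{-j}$ with $1\le j\le J$ and $1/(4m)<\lambda\le1/(2m)$. Put $X_i=\lambda(Z_i'-\tau)\ge-1/2$. Then $\mathbb EX_i\ge13\lambda\omega$ and
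$$2\,\mathbb EX_i^2\le2\lambda^2(4m\omega+1)\le5\lambda\omega.$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,
$$\mathbb E(1+X_i)^{-1}\le1-8\lambda\omega\le e^{-2r}.$$
The $X_i$ are independent, so
$$\Pr\Big(\prod_i(1+X_i)<e^\ell\Big)\le e^{\ell-2nr}\le\alpha.$$
Outside this event, $\hat A_y\ge\tau$.

**Lower bound.** Now put $r=\log(1/\alpha)/n$. For each $y$, choose a feasible $d_y$ with $\mathbb Ed_y\ge\omega_y(r)/2$. Then $d_y'=(d_y+\min\{1,\sqrt r\})/2$ is also feasible.

Define $Q_y$ from $P$ by replacing the prediction with a least likely class with probability $\theta d_y'(c)$, where $0<\theta\le\min\{\rho,1/2\}$. Then
$$a-\operatorname{acc}(Q_y)=\theta\,\mathbb E[d_y'(c)(\mu(c)-c_{\min})].$$
The function $\mu-c_{\min}$ is nonnegative and has positive mean. It is at least $p_0/(2K)$ on $\{c(y)\le1/(2K)\}$. On the complement, Cauchy–Schwarz gives
$$\mathbb E[d_y;\,c(y)>1/(2K)]\le\sqrt{2K}\min\{1,\sqrt r\}.$$
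Together these facts imply $a-\operatorname{acc}(Q_y)\ge\theta\kappa\,\omega_y(r)$ for some $\kappa>0$ depending only on $P$. Theorem 3.1 gives a developer with this response family and ability at most
$$\tau:=a-\theta\kappa\min_y\omega_y(r).$$

Since $Q_y(h\mid c)\ge p_0/2$, bounding relative entropy by the chi-squared divergence yields
$$\mathrm{KL}(\bar P\|\bar Q)\le\frac{4\theta^2}{p_0}\sum_y\mathbb E[c(y)d_y'^2]\le\frac{4K\theta^2r}{p_0}.$$
Fix $\theta$ small enough that this is at most $r/4$. Soundness gives $\bar Q^n(\hat A>\tau)\le\alpha$. By data processing,
$$\bar P^n(\hat A>\tau)\log(1/\alpha)\le\tfrac14\log(1/\alpha)+\log2.$$
For $\alpha\le1/16$, the probability on the left is at most $1/2$. ∎

### C.6 Proof of Theorem 4.2

For each $y$, choose a class $y'\ne y$. Let $L_y\subset L^1(\nu)$ be the finite-dimensional space of functions $c(y)q(c)$, where $q$ is a polynomial of degree at most $m$.

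The function $c(y)-c(y')$ is not in $L_y$. Since $\nu$ has a density, equality almost everywhere would be a polynomial identity on $\Delta$, and it fails at $c=e_{y'}$. Let $D_y>0$ be the distance of this function from $L_y$. By Hahn–Banach, there is $|g_y|\le1$ that annihilates $L_y$ and satisfies
$$\mathbb E\big[g_y(c)(c(y)-c(y'))\big]=-D_y.$$

With $\theta=\min\{p_0,\rho\}$, keep the first marginal $\nu$ and put
$$Q_y(h\mid c)=P(h\mid c)+\theta g_y(c)\big(\mathbb 1\{h=y\}-\mathbb 1\{h=y'\}\big).$$
Theorem 3.1 gives a developer with this response family and ability $a-\theta\min_yD_y$.

The probability of published label $y$, prediction $h$ and fresh labels $j_1,\dots,j_m$ is
$$\mathbb E\Big[c(y)\,Q_y(h\mid c)\prod_{l=1}^mc(j_l)\Big].$$
This equals its value under $P$, because $g_y$ annihilates $L_y$. Independence across instances gives equality of the full laws.

Finally, let $K=2$. Every residual $c(y)-c(y')-c(y)q(c)$ is a polynomial $R$ in $c(y)\in[0,1]$ of degree at most $m+1$, with $R(0)=-1$. Markov's polynomial inequality states that $\|R'\|_\infty\le2(m+1)^2\|R\|_\infty$ on this interval. Hence $|R|\ge1/2$ on an interval of length at least $1/(4(m+1)^2)$. If the density is at least $b>0$, then $D_y\ge b/(8(m+1)^2)$. ∎
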